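\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{An Ellipsoid Proof of Covariance Boundedness for Anti-Delay Kalman Filter Fusion in Observable Sensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu \emph{et al.} proposed a distributed Kalman filter (DKF) for vehicle-borne sensor networks with bounded delays. Their main theorem states that its covariance matrices stay bounded if the network is connected, the transition matrices are bounded and invertible, and the system is uniformly completely observable. We give a short, self-contained proof. One identity shows that every point of the covariance ellipsoid ends a trajectory with bounded disturbances and bounded fused outputs, and observability confines such a trajectory. No estimator is constructed, and neither a transition matrix nor a Gramian is inverted.

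The printed statement needs repair, as counterexamples show. We read two misprints in the algorithm as the original proofs do, and we assume bounded process-noise covariances. The original message rule also needs weights with row sums at most one. If the subtracted message is weighted, the proof covers all positive weights and all strongly connected digraphs.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} vehicle is often tracked by several sensors, none of which can reconstruct its state alone. A centralized filter collects their measurements at one site. In a distributed filter each sensor keeps its own estimate and communicates only with its neighbors, and the first thing to prove is that the local covariances remain bounded.

Many DKFs spread information by average consensus \cite{BC,Qian}. On a tree, the method of \cite{Wu} recovers the centralized estimate in finitely many rounds. Late packets can be handled with time stamps and a buffer, as was done for one channel in \cite{Shi} and for a network in \cite{Yang}. Yu \emph{et al.} \cite{Yu} combined finitely many rounds of weighted messages with such a buffer. Their main stability result \cite[Theorem~3]{Yu} is a uniform bound $[P_k^i(s)]^{-1}\ge\vartheta I$ for the local covariances.

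There are two standard routes to a bound of this kind. The first, taken in \cite{BC,Yu,Hu}, iterates an inequality
\begin{equation}\label{eq:old}
(\Phi P\Phi^T+Q)^{-1}\ge\hat\gamma\,\Phi^{-T}P^{-1}\Phi^{-1}
\end{equation}
and rearranges the resulting sums into a Gramian. A uniform $\hat\gamma>0$ requires a preliminary estimate, and under the hypotheses of \cite{Yu} it need not exist, even for constant $Q$ (Example~\ref{ex:gamma}). The second route is classical \cite{DP,Jaz}; see \cite{MA} for singular transition matrices. It builds a suboptimal estimator from the inverse Gramian, bounds its covariance, and appeals to the optimality of the Kalman filter. For a weighted network, one must first identify the local recursion with the optimal filter of an auxiliary measurement model, as in \cite{Qian}.

The proof given here needs neither \eqref{eq:old} nor a comparison of estimators. Our contributions are the following.
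\begin{enumerate}
\item We prove \cite[Theorem~3]{Yu}, repaired as in item~3, with an explicit constant (Theorem~\ref{th:main}). The covariance argument consists of one identity and two vector estimates. No outside result is invoked.
\item We prove the one fact needed about the network: once the packets have arrived, a number of rounds equal to the diameter gives every measurement a positive weight at every sensor (Theorem~\ref{th:net}). With weighted subtraction, both results extend to strongly connected digraphs (Theorem~\ref{th:dir}).
\item We show that the theorem is false if read verbatim, and that each of our repairs is needed. Two misprints are read as in the proofs of \cite{Yu}. The matrices $Q_k$ are assumed bounded, which the original proof also requires. Finally, either the weights have row sums at most one, as in the simulations of \cite{Yu}, or the subtracted message is weighted.
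\end{enumerate}

The ingredients have a history. The identity is one step of the least-squares interpretation of the Kalman filter \cite{Jaz,BR}, and its backward map is the smoother gain of \cite{RTS}. Viewing a Riccati solution as an ellipsoid of possible states goes back to \cite{Sch,BR}, and observability is used to bound set-membership estimates in \cite{Cong}. Recently, \cite{RQM} replaced Riccati algebra by optimal trajectories in a stability analysis for time-invariant systems. What we add is the short argument assembled from these ideas, and the analysis of the weighted, delayed messages.

Section~\ref{sec:pre} fixes the model and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:stab} contains the proofs, Section~\ref{sec:ex} the examples, and Section~\ref{sec:con} a summary.

\section{Preliminaries and notations}\label{sec:pre}
\subsection{Problem statement}
The target state $x_k\in\mathbb R^{n_x}$ and the measurements of $n\ge2$ sensors satisfy
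\begin{equation}\label{eq:sys}
x_{k+1}=\Phi_kx_k+w_k,\qquad y_k^i=H_k^ix_k+v_k^i .
\end{equation}
The vectors $x_0$, $w_k$, $v_k^i$ are mutually independent. Their means are $\mu_0,0,0$ and their covariances are $P_0$, $Q_k\ge0$, $R_k^i>0$. Put
\[
S_k^i=(H_k^i)^T(R_k^i)^{-1}H_k^i,\qquad S_k=\sum_{i=1}^nS_k^i,
\]
and let $O_{k,k}=I$ and $O_{l,k}=\Phi_{l-1}\cdots\Phi_k$ for $l>k$.

\begin{assumption}\label{as:obs}
There are $\alpha,\beta>0$ and an integer $\bar n\ge1$ such that, for every $k$,
\begin{equation}\label{eq:gram}
\alpha I\le\sum_{l=k}^{k+\bar n}O_{l,k}^TS_lO_{l,k}\le\beta I .
\end{equation}
\end{assumption}

\begin{assumption}\label{as:sys}
$P_0>0$, and there are $a\ge1$ and $q\ge0$ such that, for all $k\ge0$,
\begin{enumerate}
\item $\Phi_k$ is invertible and $\|\Phi_k\|\le a$;
\item $Q_k\le qI$.
\end{enumerate}
\end{assumption}

Condition \eqref{eq:gram} is \cite[(5)]{Yu}, where the stacked measurement matrix is written $\Phi_l$. The hypothesis $\Phi_k^{-1}\ge\eta I$ of \cite[Assumption~4]{Yu} gives $|\Phi_k^{-1}x|\ge\eta|x|$, whether it refers to quadratic forms or to singular values, so one can take $a=\max\{1,1/\eta\}$. The bound on $Q_k$ is not listed in \cite{Yu}. It is implicit there, since \eqref{eq:old} and $P^{-1}\ge\vartheta I$ imply $Q\le a^2(\hat\gamma\vartheta)^{-1}I$.

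The communication graph $\mathcal G$ has no loops, and its diameter is $d_g$. Sensor $i$ receives from the sensors in $\mathcal N_i$, with weights $\omega_{ij}>0$ for $j\in\mathcal N_i$ and $\omega_{ij}=0$ otherwise. The graph is undirected until Section~\ref{sec:dir}, but the weights need not be symmetric. Set
\[
c=\Big(\min\big\{1,\ \min_{i,\,j\in\mathcal N_i}\omega_{ij}\big\}\Big)^{d_g}.
\]

\subsection{Buffer technology}
Every packet carries a time stamp $s$ and is delayed by at most $d_t$ steps. Let $\gamma_k^{ij}(s)$ be $1$ if the packet with stamp $s$ from $j$ has reached $i$ by instant $k$, and $0$ otherwise. As in \cite{Yu}, all rounds for stamp $s$ at instant $k$ use the weights
\[
\bar\omega_{ij}=\gamma_k^{ij}(s)\,\omega_{ij},\qquad W=[\bar\omega_{ij}].
\]
We call $s$ \emph{complete} at instant $k$ if $s\le k-d_t$. In that case $\bar\omega_{ij}=\omega_{ij}$. Nothing else about the delays enters the theorems.

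We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Matrix inequalities refer to the semidefinite order unless they are called entrywise. For $P>0$, the covariance ellipsoid is
\[
E(P)=\{z:\ z^TP^{-1}z\le1\}.
\]
Thus $P^{-1}\ge\vartheta I$ if and only if $|z|\le\vartheta^{-1/2}$ for all $z\in E(P)$.

\section{Anti-delay DKF algorithm}\label{sec:alg}
Fix an instant $k$ and a stamp $s$. Starting from $\varphi_{-1}^{j\to i}=0$, sensor $i$ computes, for $t=0,1,\dots,d_g$,
\begin{equation}\label{eq:sum}
\Omega_i(t)=S_s^i+\sum_{j\in\mathcal N_i}\bar\omega_{ij}\,\varphi_{t-1}^{j\to i}.
\end{equation}
Its messages are given by one of the rules
\begin{align}
\varphi_t^{i\to j}&=\Omega_i(t)-\varphi_{t-1}^{j\to i},\tag{A}\label{eq:A}\\
\varphi_t^{i\to j}&=\Omega_i(t)-\bar\omega_{ij}\,\varphi_{t-1}^{j\to i}.\tag{B}\label{eq:B}
\end{align}
Rule \eqref{eq:A} is that of \cite{Yu}. Rule \eqref{eq:B} subtracts exactly what was added, so it never refers to a missing packet. The two rules agree for unit weights and complete stamps.

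\begin{assumption}\label{as:rule}
Either rule \eqref{eq:A} is used and $\sum_j\omega_{ij}\le1$ for every $i$, or rule \eqref{eq:B} is used.
\end{assumption}

The first case includes the weights $\omega_{ij}=1/|\mathcal N_i|$ of \cite[Section~V]{Yu}. Vectors $\Theta_i(t)$ are computed by the same recursion, with $(H_s^i)^T(R_s^i)^{-1}y_s^i$ in place of $S_s^i$. Writing $J_k^i(s)=\Omega_i(d_g)$ for the fused information, the filter step is
\begin{align}
\hat P&=\Phi_{s-1}P_k^i(s-1)\Phi_{s-1}^T+Q_{s-1},\label{eq:pred}\\
[P_k^i(s)]^{-1}&=\hat P^{-1}+J_k^i(s),\label{eq:upd}\\
x_k^i(s)&=P_k^i(s)\big[\hat P^{-1}\Phi_{s-1}x_k^i(s-1)+\Theta_i(d_g)\big].\label{eq:state}
\end{align}

\begin{algorithm}
\caption{Anti-delay DKF at sensor $i$ and instant $k\ge1$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $x_k^i(0)=\mu_0$ and $P_k^i(0)=P_0$.
\STATE For $1\le s<k-d_t$, retain the values of instant $k-1$.
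\STATE For $s=\max\{1,k-d_t\},\dots,k$, run the message rounds and apply \eqref{eq:pred}--\eqref{eq:state}.
\end{algorithmic}
\end{algorithm}

A stamp $s$ is last processed at instant $s+d_t$, when it and all earlier stamps are complete. Hence, for fixed $i$ and $k$, equations \eqref{eq:pred}--\eqref{eq:state} hold for \emph{all} $1\le s\le k$.

\begin{remark}\label{rm:typos}
Two misprints have been corrected. The arrows in \cite[(13)]{Yu} are reversed, and \eqref{eq:A} follows \cite[(30)]{Yu}. Also, \cite[(9)]{Yu} freezes a stamp one instant too early, and Algorithm~\ref{alg} processes stamp $k-d_t$ at instant $k$, as in \cite[(31)]{Yu}.
\end{remark}

\section{Stability analysis}\label{sec:stab}
\subsection{Convergence analysis}
The message rounds are linear in their inputs. Therefore $\Omega_i(t)=\sum_jc_{ij}(t)S_s^j$, with a scalar matrix $C(t)=[c_{ij}(t)]$ determined by $W$ and the rule. The vectors $\Theta_i(t)$ have the same coefficients.

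\begin{theorem}\label{th:net}
Let $\mathcal G$ be undirected and connected, and let Assumption~\ref{as:rule} hold. Then all $c_{ij}(d_g)$ are nonnegative, and they are at least $c$ if the stamp is complete. In particular,
\begin{equation}\label{eq:net}
J_k^i(s)\ge0,\qquad J_k^i(s)\ge cS_s\ \text{ if } s\le k-d_t .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Give a step $j\to i$ the weight $\bar\omega_{ij}$, and a walk the product of the weights of its steps. For a complete stamp, every walk with at most $d_g$ steps has weight at least $c$.

\emph{Rule \eqref{eq:A}.} For $t\ge2$, two applications of the rule give
$\varphi_{t-1}^{j\to i}=\Omega_j(t-1)-\Omega_i(t-2)+\varphi_{t-3}^{j\to i}$.
Insert this in \eqref{eq:sum}, and use \eqref{eq:sum} for $t-2$. With $\delta_i=\sum_j\bar\omega_{ij}$, the result is
\begin{equation}\label{eq:three}
\Omega_i(t)=\sum_j\bar\omega_{ij}\Omega_j(t-1)+(1-\delta_i)\,\Omega_i(t-2).
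\end{equation}
Since $\delta_i\le1$, $C(0)=I$ and $C(1)=I+W$, induction gives $C(t)\ge W^{t-1}+W^t\ge0$ entrywise for $t\ge1$. The $(i,j)$ entry of $W^m$ is the total weight of the $m$-step walks from $j$ to $i$. Such a walk exists for $m=d_g-1$ or $m=d_g$: follow a shortest path, then go back and forth along an edge.

\emph{Rule \eqref{eq:B}.} Here
$\varphi_t^{i\to j}=S_s^i+\sum_{l\in\mathcal N_i\setminus\{j\}}\bar\omega_{il}\varphi_{t-1}^{l\to i}$.
Unrolling this recursion in \eqref{eq:sum} shows that $c_{ij}(t)$ is the total weight of the walks from $j$ to $i$ that have at most $t$ steps and never reverse the preceding step. For $t=d_g$, a shortest path is one of them.
\end{IEEEproof}

\begin{remark}
The proofs of \cite[Theorems~2 and~4]{Yu} take finite-time convergence to mean that each sensor uses the information of the whole network after finitely many rounds. Theorem~\ref{th:net} makes this precise. It does not assert that the rounds become stationary. They do under rule \eqref{eq:B} on a tree, where the only walk counted is the path from $j$ to $i$. With unit weights, every sensor then obtains the centralized estimate for complete stamps, as in \cite{Wu}. The walk expansion is standard for message passing, and for unit weights \eqref{eq:three} is the familiar recurrence for non-backtracking walks \cite{ST}.
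\end{remark}

\subsection{Boundedness of error covariances}
The following lemma traces a point of the covariance ellipsoid one step back.

\begin{lemma}\label{lm}
Let $P>0$, $0\le Q\le qI$ and $J\ge0$. Suppose that $\hat P=\Phi P\Phi^T+Q>0$, and let $P_+^{-1}=\hat P^{-1}+J$. If $z\in E(P_+)$, then $z^TJz\le1$, and there is $z'\in E(P)$ with $|z-\Phi z'|\le\sqrt q$.
\end{lemma}

\begin{IEEEproof}
Put $\lambda=\hat P^{-1}z$ and $z'=P\Phi^T\lambda$. Then $z-\Phi z'=Q\lambda$, and expanding $z^T\hat P^{-1}z=\lambda^T\hat P\lambda$ gives
\[
z^TP_+^{-1}z=(z')^TP^{-1}z'+\lambda^TQ\lambda+z^TJz .
\]
The three terms are nonnegative, so each is at most $1$. Finally, $|Q\lambda|^2\le q\,\lambda^TQ\lambda\le q$.
\end{IEEEproof}

Let $N=d_t+\bar n$ and $b_m=\sqrt q\sum_{l=0}^{m-1}a^l$, and put
\[
\rho=\max\Big\{\|P_0\|^{1/2},\ \sqrt{\tfrac{\bar n+1}{\alpha}}\,\big(c^{-1/2}+\sqrt\beta\,b_{\bar n}\big)\Big\}.
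\]

\begin{theorem}\label{th:main}
Let $\mathcal G$ be undirected and connected, let the delays be at most $d_t$, and let Assumptions~\ref{as:obs}--\ref{as:rule} hold. Then Algorithm~\ref{alg} satisfies
\[
[P_k^i(s)]^{-1}\ge\vartheta I,\qquad \vartheta=(a^N\rho+b_N)^{-2},
\]
for every sensor $i$, every $k\ge1$ and every $0\le s\le k$.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:pred}, \eqref{eq:upd} and \eqref{eq:net}, all predicted and updated covariances are positive definite. Take any $z_s\in E(P_k^i(s))$. Lemma~\ref{lm}, applied for $r=s,s-1,\dots,1$, yields points $z_{r-1}\in E(P_k^i(r-1))$ such that
\[
|z_r-\Phi_{r-1}z_{r-1}|\le\sqrt q,\qquad z_r^TJ_k^i(r)z_r\le1 .
\]
Let $\tau=\max\{0,s-N\}$. Since $b_0=0$ and $b_{m+1}=ab_m+\sqrt q$, the first inequality gives
\begin{equation}\label{eq:drift}
|z_r-O_{r,\tau}z_\tau|\le b_{r-\tau},\qquad \tau\le r\le s .
\end{equation}
In particular $|z_s|\le a^N|z_\tau|+b_N$, so it suffices to show that $|z_\tau|\le\rho$.

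If $\tau=0$, this holds because $z_0\in E(P_0)$. Otherwise $\tau+\bar n=s-d_t$, so the stamps $r=\tau,\dots,\tau+\bar n$ are complete, and for them \eqref{eq:net} gives $|S_r^{1/2}z_r|\le c^{-1/2}$. The first term of the sum in \eqref{eq:gram} shows that $S_r\le\beta I$. Hence, by \eqref{eq:gram} and \eqref{eq:drift},
\begin{align*}
\alpha|z_\tau|^2&\le\sum_{r=\tau}^{\tau+\bar n}|S_r^{1/2}O_{r,\tau}z_\tau|^2\\
&\le(\bar n+1)\big(c^{-1/2}+\sqrt\beta\,b_{\bar n}\big)^2\le\alpha\rho^2 ,
\end{align*}
as required.
\end{IEEEproof}

Invertibility of $\Phi_k$ served only to ensure that $\hat P>0$.

\begin{remark}[Admissible delay]\label{rm:delay}
The radius $\rho$ does not depend on $d_t$. If $a>1$ and $h=\sqrt q/(a-1)$, then $\vartheta^{-1/2}=a^N(\rho+h)-h$. Thus, for $\varepsilon>0$, the bound $P_k^i(s)\le\varepsilon^2I$ holds whenever
\[
d_t\le\log_a\frac{\varepsilon+h}{\rho+h}-\bar n .
\]
The covariance bound grows like $a^{2d_t}$, and this rate is attained in Example~\ref{ex:rate}. For $a=1/\eta$, the bound in \cite[(42)]{Yu} grows at least like $a^{2(n+\bar n+1)d_t}$ at $s=k$.
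\end{remark}

\begin{remark}[Actual error]
For general weights, $P_k^i(s)$ need not equal the covariance $\Sigma(s)$ of $e_s=x_k^i(s)-x_s$, but it controls it. Suppose that the delays are independent of $x_0$ and of the noises, and condition on them. Choose $\kappa\ge1$ with $c_{ij}(d_g)\le\kappa$ for all $i,j$ and all of the finitely many matrices $W$. By \eqref{eq:state},
\begin{align*}
[P_k^i(s)]^{-1}e_s={}&\hat P^{-1}(\Phi_{s-1}e_{s-1}-w_{s-1})\\
&+\sum_jc_{ij}(d_g)(H_s^j)^T(R_s^j)^{-1}v_s^j .
\end{align*}
If $\Sigma(s-1)\le\kappa P_k^i(s-1)$, the right side has covariance at most $\kappa\hat P^{-1}+\sum_jc_{ij}(d_g)^2S_s^j\le\kappa[P_k^i(s)]^{-1}$. As $\Sigma(0)=P_0$, induction gives $\Sigma(s)\le\kappa P_k^i(s)\le\kappa\vartheta^{-1}I$.
\end{remark}

\subsection{Anti-delay DKF with a directed graph}\label{sec:dir}
A one-way link carries no reverse message, so \eqref{eq:A} is not defined on it. Rule \eqref{eq:B} remains meaningful, because the subtracted term is absent when $\bar\omega_{ij}=0$. The next result corresponds to \cite[Theorem~4 and Remark~3]{Yu}.

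\begin{theorem}\label{th:dir}
Let $\mathcal G$ be a strongly connected digraph with diameter $d_g$ and arbitrary positive edge weights. Let the delays be at most $d_t$, let Assumptions~\ref{as:obs} and~\ref{as:sys} hold, and use rule \eqref{eq:B}. Then the conclusions of Theorems~\ref{th:net} and~\ref{th:main} hold.
\end{theorem}

\begin{IEEEproof}
The argument for rule \eqref{eq:B} in Theorem~\ref{th:net} applies unchanged to directed walks. The proof of Theorem~\ref{th:main} uses the network only through \eqref{eq:net}.
\end{IEEEproof}

\section{Examples}\label{sec:ex}
The proofs above do not depend on this section. Unless stated otherwise, the state is scalar, $\Phi_k=Q_k=P_0=1$, all edge weights are $1/2$, and no packet is late. One \emph{active} sensor has $S_k^j=1$, and the others have $S_k^j=0$. A sensor whose fused information is always zero then has $P_k^i(k)=k+1$. Every example satisfies \eqref{eq:gram} with $\bar n=1$, and $\|\Phi_k\|$ is bounded.

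\subsection{The repairs are needed}
\begin{example}[Arrows]
Take the path $1$--$2$--$3$ with sensor $3$ active. The rule printed in \cite[(13)]{Yu} gives $\varphi_1^{2\to1}=\Omega_1(1)-\varphi_0^{1\to2}=0$. Hence $\Omega_1(2)=0$, and the covariance of sensor $1$ diverges.
\end{example}

\begin{example}[Buffer]\label{ex:buffer}
Take two sensors, with sensor $2$ active and every delay equal to $d_t\ge1$. With \cite[(9)]{Yu}, stamp $s$ is never processed after instant $s+d_t-1$. Sensor $1$ never uses a packet, and its covariance diverges.
\end{example}

\begin{example}[Row sums]
Use rule \eqref{eq:A} on a star with four leaves and active center $i$. Identity \eqref{eq:three} holds for any weights, and it gives $\Omega_i(2)=4\cdot\frac12\cdot\frac12+(1-2)=0$. The covariance of the center diverges.

Moreover, no threshold larger than one works. Choose equal weights with any row sum $\delta_i>1$ at the center, and delay only the center's outgoing packets. Then $[P_1^i(1)]^{-1}=\frac12+(1-\delta_i)S_1^i$, which is negative if $S_k^i$ is a large constant.
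\end{example}

\begin{example}[Process noise]
Take two sensors and $n_x=2$, with $P_0=I$, $S_k^1=\operatorname{diag}(1,0)$, $S_k^2=0$ and $Q_k=(k+1)I$. Let $\Phi_k$ be the rotation by $\pi/4$. At stamp $k$ we have $\hat P\ge kI$, so the $(2,2)$ entry of $[P_k^i(k)]^{-1}$ is at most $1/k$.
\end{example}

\subsection{Scope and sharpness}
\begin{example}[Failure of \eqref{eq:old}]\label{ex:gamma}
Take two sensors, both active, and $\Phi_k=1/(k+1)$. Then $\Phi_k^{-1}\ge1$ and Theorem~\ref{th:main} applies. Every updated covariance is at most $1$, and every predicted covariance is at least $1$. At step $k$, inequality \eqref{eq:old} therefore forces $\hat\gamma\le(k+1)^{-2}$, so no uniform $\hat\gamma>0$ exists.
\end{example}

\begin{example}[Growth with the delay]\label{ex:rate}
Run Algorithm~\ref{alg} with the network and delays of Example~\ref{ex:buffer}, and let $\Phi_k=a>1$. Sensor $1$ has no information for the last $d_t$ stamps. Hence, for $k\ge d_t$,
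\[
P_k^1(k)\ge\sum_{l=0}^{d_t-1}a^{2l}\ge a^{2(d_t-1)} .
\]
\end{example}

\section{Conclusion}\label{sec:con}
Under Assumptions~\ref{as:obs}--\ref{as:rule}, the anti-delay DKF has bounded covariances on every connected undirected network with bounded delays. With weighted subtraction, the same holds on every strongly connected digraph. The proof follows one point of the covariance ellipsoid backward over $d_t+\bar n$ steps and applies the observability inequality once. The network enters only through \eqref{eq:net}, so the argument applies to any other way of fusing measurements that has this property.

\end{document}
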